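# THE SQUARE ROOT LAW WITHOUT CLIPPING OR TRUNCATION

Claude

*Autonomous unpublished manuscript*

> The ideal square root law density estimator loses its fast rate of convergence when the density has light tails, and the accepted remedy is to clip the windows or truncate the kernels. We show that the two-stage estimator needs neither, provided that its pilot is suitably and severely undersmoothed. It is then a probability density on $\mathbb R^d$ with mean squared error $O(n^{-8/(8+d)})$ at every point near which the true density is positive and $C^4$, whatever that density does elsewhere. For compactly supported radial kernels, smooth at the second stage and nonincreasing at the first, we determine exactly which consistent kernel pilots achieve this. On the line, the pilot kernel must be rectangular and its bandwidth $b$ must satisfy $n^{-1}\log n\ll b\ll n^{-7/9}$. If only positive continuous densities are considered, the other pilot kernels work too, but precisely when $b\asymp n^{-7/9}$. The customary choice $b\asymp n^{-1/5}$ gives at best $(n\log n)^{-4/5}$ for normal data. These results follow from bias and variance expansions that require no tail condition and no relation between the two bandwidths.

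**1. Introduction.** A density estimate should be smoothed more heavily where the data are sparse than where they are plentiful. The best known rule for doing this is the square root law of Abramson (1982). Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and write $K_h(z)=h^{-d}K(z/h)$. The rule is applied in two stages [Silverman (1986), Section 5.3]. One first computes pilot values

$$p_i=n^{-1}\sum_{j=1}^nW_b(X_i-X_j),\tag{1}$$

and then puts

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_{h_i}(x-X_i),\qquad h_i=h\,p_i^{-1/2}.\tag{2}$$

The kernels $K$ and $W$ are probability densities, and hence so is $\hat f$. The hope was that $\hat f$ would nevertheless have bias of order $h^4$. Its mean squared error would then be of order $n^{-8/(8+d)}$, the optimal rate for four derivatives [Stone (1980)].

The theory has been built on the *ideal* estimator, which has $f(X_i)$ in place of $p_i$; see Hall and Marron (1988). Terrell and Scott (1992) found that for normal data the ideal bias is of order $(h/\log h)^2$, because remote observations receive very wide windows. Hall, Hu and Marron (1995) evaluated this effect for regularly varying and exponential tails on the line. They showed that it dominates as soon as the tails are lighter than $|x|^{-4}$, and they recovered the fast rate by truncating each kernel, at the cost of unit mass.

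McKay (1993) and Jones, McKay and Hu (1994) keep unit mass by clipping the windows, and obtain the reduced bias where $f$ exceeds the clipping level. The sharpest two-stage results known to us are the uniform rates of Giné and Sang (2010, 2013) and the central limit theorem of Nakarmi and Sang (2018). All of these concern truncated or clipped estimators. Giné and Sang (2013) summarize the counterexamples as showing that clipping is necessary.

Those counterexamples, however, are about the ideal estimator. We shall see that for (2) the outcome is decided by the pilot. Put $\lambda=nb^d$. The term $j=i$ in (1) gives $p_i\ge W(0)/\lambda$, so the pilot supplies a floor of its own. This elementary bound keeps the windows local only if $\lambda$ is at most of order $h^{-2}$. The squared error of the pilot is then at least of order $h^2$, far above the target $h^4$. The usual method, which expands in the pilot error and discards the quadratic remainder, is therefore unavailable. We show that so noisy a pilot does no harm to the limiting variance. Its leading effect on the bias is a multiple of $\{W(0)-\int W^2\}h^2/\lambda$, and for a rectangular pilot kernel the effect is exponentially small in $\lambda$.

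In Section 2 we give the bias, variance and limit law of (2) at a point where $f$ is positive and smooth, with no assumption on $f$ elsewhere. We also find the power of $n$ below which a smaller pilot bandwidth removes the tail term of Hall, Hu and Marron.

Section 3 contains the main result, a necessary and sufficient condition for (2), with compactly supported kernels, to have the fast rate for every density. It also gives the limit law and the uniform rate on compact sets.

In Section 4 we show that on the line a nearest neighbor pilot, which has no floor at all, also gives the fast rate.

All our results are asymptotic and local. They concern points, or compact sets, where $f$ is positive and smooth, and not the error integrated over the whole space.

**2. Bias and variance for arbitrary tails.** The following conditions are assumed throughout.

(K) $K$ is a radially symmetric $C^4$ probability density with $K(0)>0$. It and its partial derivatives of order at most four decrease faster than any power of $|z|$.

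(W) $W$ is a probability density which is a nonincreasing function of $|z|$ and vanishes for $|z|>1$, with $w=W(0)<\infty$.

Condition (K) allows the normal kernel. We write (K′) for the further condition that $K(z)=0$ for $|z|\ge1$. Unless stated otherwise, the bandwidths are nonrandom and satisfy

$$h\to0,\qquad b\to0,\qquad\lambda=nb^d\to\infty.\tag{3}$$

The last two requirements are the usual ones for consistency of the pilot. Put

$$\kappa_j=\int z_1^jK,\qquad\kappa_W=\int z_1^2W,\qquad\omega=w-\int W^2,\qquad L(z)=d\,K(z)+z\cdot\nabla K(z).$$

Since $\omega=\int W(w-W)$, we have $\omega\ge0$. Equality holds exactly when $W$ is the uniform density on a ball, in which case we call $W$ *flat*.

Call $x$ a *regular point* of $f$ if $f(x)>0$ and $f$ is $C^4$ near $x$. Given such a point, fix $\delta>0$ so that all points within distance $3\delta$ of $x$ are regular. The pilot value of an observation located at $y$ is distributed as

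$$P(y)=\lambda^{-1}\Big[w+\sum_{j=1}^{n-1}W\{(y-X_j)/b\}\Big].$$

The expected contribution of the distant observations to $\hat f(x)$ is therefore

$$\tau_n=\int_{|y-x|>\delta}E\{K_{hP(y)^{-1/2}}(x-y)\}\,f(y)\,dy.$$

With $\Delta$ denoting the Laplacian, define

$$B_1=\frac{\kappa_4}{24}\Delta^2\Big(\frac1f\Big)(x),\qquad B_2=-\frac{\kappa_2\kappa_W}{4}\Delta\Big(\frac{\Delta f}{f}\Big)(x),\qquad B_3=-\frac{\kappa_2\omega}{2}\Delta\Big(\frac1f\Big)(x).$$

THEOREM 2.1. *Assume* (K), (W) *and* (3). *Let $f$ be any density and $x$ a regular point.*

(i) *The bias satisfies*

$$E\hat f(x)-f(x)=B_1h^4+B_2h^2b^2+B_3h^2\lambda^{-1}+\tau_n+o(h^4+h^2b^2)+h^2\varepsilon_n,\tag{4}$$

*where $\varepsilon_n=o(\lambda^{-1})$. If $W$ is flat, then $B_3=0$ and $\varepsilon_n=O(e^{-c\lambda})$ for some $c>0$.*

(ii) *We have $0\le\tau_n=O(h^2)$, and $\tau_n=O\{(\lambda h^2)^N\}$ for every $N>0$. Under* (K′), *$\tau_n=0$ whenever $\lambda h^2\le w\delta^2$.*

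(iii) *With $\rho=bf(x)^{1/2}/h$,*

$$\operatorname{var}\hat f(x)\sim V_n=\frac{f(x)^{1+d/2}}{nh^d}\int\big(K+\tfrac12W_\rho*L\big)^2\asymp\frac1{nh^d}.$$

*If also $nh^d\to\infty$, then $V_n^{-1/2}\{\hat f(x)-E\hat f(x)\}$ is asymptotically standard normal.*

REMARK 2.1. The first term in (4) is the classical one. The second comes from the bias of the pilot, and the third from its noise and from the term $j=i$ in (1). Increasing $\lambda$ reduces the third term but lets $\tau_n$ in.

REMARK 2.2. When $b/h\to0$, the integral in (iii) tends to $\int(K+L/2)^2$. For $d=1$ this gives the variance obtained for the truncated estimator by Hall, Hu and Marron [(1995), Theorem 4.2]. See Jones and Signorini (1997) for related formulas.

Next we evaluate $\tau_n$ for positive continuous densities of two types, corresponding to those studied by Hall, Hu and Marron. As $|y|\to\infty$, suppose that either

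$$f(y)\asymp|y|^{-\alpha},\qquad\alpha>\max(d,2),\tag{5}$$

or

$$f(y)\asymp\exp(-c|y|^\alpha),\qquad\alpha,c>0.\tag{6}$$

Under (5), put $\gamma=2\alpha/(\alpha-2)$ and $\tau^*=h^\gamma$. Under (6), put $\gamma=2$ and $\tau^*=h^2(\log h^{-1})^{-1-2/\alpha}$. For $d=1$, $\tau^*$ is the order that they found for the ideal tail term.

THEOREM 2.2. *Assume* (K), (K′), (W) *and* (3), *with $b=O(n^{-\epsilon})$ for some $\epsilon>0$. Let $f$ be positive and continuous and satisfy* (5) *or* (6), *and let $x$ be regular.*

(i) *If $\lambda h^\gamma\ge n^\epsilon$, then $\tau_n\asymp\tau^*$.*

(ii) *If $\lambda h^\gamma\le n^{-\epsilon}$, then $\tau_n=O\{\exp(-n^{\epsilon'})\}$ for some $\epsilon'>0$.*

REMARK 2.3. Customary pilots inherit the defect of the ideal estimator. Take $d=1$, $f$ standard normal and $b\asymp n^{-1/5}$. If $h<n^{-1/4}$, the variance is at least of order $n^{-3/4}$. Otherwise part (i) applies, and the mean squared error is of order $h^4(\log h^{-1})^{-4}+(nh)^{-1}$. The best order available with $h\to0$ is thus $(n\log n)^{-4/5}$.

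**3. Kernel pilots that give the fast rate.** Say that $\hat f$ *has the fast rate* on a class of densities if

$$E\{\hat f(x)-f(x)\}^2=O(n^{-8/(8+d)})$$

at every regular point of every density in the class.

THEOREM 3.1. *Assume* (K), (K′), (W) *and* (3).

(a) *The estimator* (2) *has the fast rate on the class of all densities if and only if*

$$h\asymp n^{-1/(8+d)},\qquad W\text{ is flat},\qquad\lambda/\log n\to\infty,\qquad\lambda h^2\to0.$$

(b) *It has the fast rate on the class of positive continuous densities if and only if $h\asymp n^{-1/(8+d)}$ and one of the following holds:*

- *$W$ is not flat and $\lambda h^2\asymp1$;*
- *$W$ is flat, $\lambda/\log n\to\infty$ and $\lambda h^2=O(1)$.*

REMARK 3.1. With a flat pilot, $h_i$ is proportional to $N_i^{-1/2}$, where $N_i$ counts the observations in a small ball about $X_i$, including $X_i$ itself. For $d=1$ the conditions on $\lambda$ in (a) read $n^{-1}\log n\ll b\ll n^{-7/9}$. With an Epanechnikov or biweight pilot, (b) admits only $b\asymp n^{-7/9}$.

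REMARK 3.2. For normal data on the line, these pilots give a rate that is better, by a power of $n$, than the rate obtained by inserting the true density in the square root law. The ideal estimator is therefore not a benchmark for the two-stage one.

The next result gives more precise conclusions, and it also covers the normal kernel $K$.

THEOREM 3.2. *Assume* (K) *and* (W), *with $W$ flat and $\lambda/\log n\to\infty$. Suppose either that* (K′) *holds and $\lambda h^2\to0$, or that $\lambda h^2=O(n^{-\epsilon})$ for some $\epsilon>0$. Let $f$ be any density.*

(a) *If $n^{1/(8+d)}h\to h_0\in(0,\infty)$ and $x$ is regular, then*

$$n^{4/(8+d)}\{\hat f(x)-f(x)\}\to N\Big(h_0^4B_1,\ h_0^{-d}f(x)^{1+d/2}\int(K+L/2)^2\Big)$$

*in distribution, with convergence of the first two moments. The convergence in distribution persists if $h$ is replaced by a random $\hat h$ with $\hat h/h\to1$ in probability.*

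(b) *If $h\asymp(n^{-1}\log n)^{1/(8+d)}$, then for every compact set $D$ of regular points,*

$$\sup_{x\in D}|\hat f(x)-f(x)|=O\{(n^{-1}\log n)^{4/(8+d)}\}\quad\text{almost surely}.$$

REMARK 3.3. The rate in (b) is that of Giné and Sang [(2013), Theorem 1]. Their theorem uses clipping, assumes that $f$ is $C^4$ on the whole space, and applies where $f$ exceeds a level fixed by the clipping constant. Part (b) has none of these restrictions, although it is stated for a fixed $f$ and uses a smoother $K$.

**4. A nearest neighbor pilot.** In Section 3 the floor $w/\lambda$ does the work of a clipping constant. A floor is not essential. Let $d=1$, let $R_i$ be the distance from $X_i$ to the $k$th nearest of the other observations, and replace (1) by the estimate of Loftsgaarden and Quesenberry (1965),

$$p_i=k/(2nR_i).\tag{7}$$

Windows based on $R_i$ go back to Breiman, Meisel and Purcell (1977). Those given by (2) and (7) are unbounded, but they grow only like the square root of the distance from the bulk of the data.

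THEOREM 4.1. *Let $d=1$, and assume* (K) *and* (K′). *If $h\asymp n^{-1/9}$, $k/n^{7/9}\to\infty$ and $k=O(n^{8/9})$, then the estimator defined by* (2) *and* (7) *has the fast rate on the class of all densities.*

The usual order for a nearest neighbor density estimate, $k\asymp n^{4/5}$, lies in this range.

**5. Proofs.**

5.1. *Preliminaries.* The letters $C$ and $c$ denote positive constants not depending on $n$, and $N$ is an arbitrarily large exponent. We take $n$ so large that $b<\delta/2$. Put

$$a=f(x),\qquad f_b=W_b*f,\qquad u_i=(X_i-x)/h,\qquad\Gamma(u,p)=p^{d/2}K(p^{1/2}u),$$

and let $\chi$ be the indicator of $\{y:|y-x|\le\delta\}$. Write $\hat f(x)=S+T$, where

$$S=(nh^d)^{-1}\sum_i\chi(X_i)\Gamma(u_i,p_i).$$

Then $T\ge0$ and $ET=\tau_n$. By (K),

$$|\partial_p^j\Gamma(u,p)|\le Cp^{d/2-j}(1+p^{1/2}|u|)^{-N},\qquad0\le j\le4.\tag{8}$$

Let $q(y)=EP(y)=w/\lambda+(1-n^{-1})f_b(y)$. The variable $\lambda P/w$ is a sum of independent variables with values in $[0,1]$. It is at least 1, and its mean is $\mu=\lambda q/w$. The inequalities of Chernoff and Rosenthal give, for every $y$,

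$$\Pr\{P\notin(q/2,2q)\}\le2e^{-\mu/8},\qquad E|P/q-1|^N\le C\mu^{-N/2},\qquad E(P/q)^{\pm N}\le C,\tag{9}$$

with $C$ depending only on $N$. For the negative moments, note that $E(q/P)^N\le2^N+2\mu^Ne^{-\mu/8}$.

If $|y-x|\le2\delta$, then $q(y)=f(y)+o(1)$ uniformly. Adding at most $4w/\lambda$ to $P$ multiplies it by at most 5. For such $y$, (8) and (9) therefore yield

$$E\sup_{0\le t\le4w/\lambda}|\partial_p^j\Gamma(u,P(y)+t)|^8\le C(1+|u|)^{-N},\qquad0\le j\le4.\tag{10}$$

Both (9) and (10) remain true if a bounded number of observations are omitted from $P$, with $q$ the corresponding mean.

We use three further tools. The first is a covering argument familiar from kernel regression [Devroye and Wagner (1980)]. Choose $r_0,w_0>0$ with $W(z)\ge w_0$ for $|z|\le r_0$, and partition $\mathbb R^d$ into cubes $Q$ of diameter $r_0b$. Let $p_i'$ be $p_i$ with the term $j=n$ deleted. If $Q$ contains $N_Q$ of the points $X_1,\dots,X_{n-1}$, each of them has $\lambda p_i'\ge w_0N_Q$. Also $0\le p_i-p_i'\le w/\lambda$, and $p_i=p_i'$ unless $|X_i-X_n|\le b$. A ball of radius $b$ meets a bounded number of cubes, so for every sample

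$$\sum_{i<n}(p_i-p_i')/p_i'\le C.\tag{11}$$

The second is the identity [Chao and Strawderman (1972)]

$$E(1+Y)^{-1}=\{1-(1-\theta)^n\}/(n\theta),\qquad Y\sim\text{binomial}(n-1,\theta).\tag{12}$$

The third is the inequality of Efron and Stein (1981), in the form given by Boucheron, Lugosi and Massart [(2013), Theorem 3.1]. If $Z$ is a square integrable symmetric function of the sample and $Z'$ is any function of $X_1,\dots,X_{n-1}$, then

$$\operatorname{var}Z\le nE(Z-Z')^2.\tag{13}$$

We always take for $Z'$ the statistic with $X_n$ deleted and all normalizing constants unchanged.

5.2. *Proof of Theorem* 2.1(i). The sample paths of the pilot are rough, but its distribution depends smoothly on location. The following chain rule expresses this.

LEMMA 5.1. *Let $G\in C^4(0,\infty)$ and $|y-x|\le2\delta$, and let $D_1,\dots,D_m$ be coordinate derivatives in $y$, with $1\le m\le4$. Then*

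$$D_1\cdots D_m\,EG\{P(y)\}=\sum\frac{(n-1)\cdots(n-l)}{n^l}\,E\Big[G^{(l)}(P_l)\prod_{s=1}^l(D_{I_s}f)(y+bZ_s)\Big].\tag{14}$$

*The sum is over partitions $\{I_1,\dots,I_l\}$ of $\{1,\dots,m\}$, $D_I=\prod_{i\in I}D_i$, and*

$$P_l=\lambda^{-1}\Big[w+\sum_{j=1}^{n-1-l}W\{(y-X_j)/b\}+\sum_{s=1}^l\xi_sW(Z_s)\Big].$$

*Here the $Z_s$ have density $W$, the $\xi_s$ are uniform on $[0,1]$, and all variables are independent.*

PROOF. Let $\nu_y$ be the law of $\lambda^{-1}W\{(y-X_1)/b\}$. Since $b^d/\lambda=n^{-1}$,

$$\begin{aligned}\int G(p+t)\,\nu_y(dt)&=G(p)+b^d\int[G\{p+W(z)/\lambda\}-G(p)]f(y+bz)\,dz\\&=G(p)+n^{-1}E[G'\{p+\xi_1W(Z_1)/\lambda\}f(y+bZ_1)].\end{aligned}$$

The first line shows that $y\mapsto\nu_y$ is $C^4$ in total variation. The second shows that $D_I\nu_y$ acts on $G(p+\cdot)$ by the last term, with $D_If$ in place of $f$. Now $P(y)-w/\lambda$ has law $\nu_y^{*(n-1)}$, and by the product rule

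$$D_1\cdots D_m\nu_y^{*(n-1)}=\sum(n-1)\cdots(n-l)\;\nu_y^{*(n-1-l)}*D_{I_1}\nu_y*\cdots*D_{I_l}\nu_y.$$

Integrating $G(w/\lambda+\cdot)$ against this measure gives (14). ∎

Put $F_n(y,u)=f(y)E\Gamma\{u,P(y)\}$, so that

$$ES=\int_{|u|\le\delta/h}F_n(x+hu,u)\,du.$$

By (10) and (14), the $y$-derivatives of $F_n$ of order at most four are bounded by $C(1+|u|)^{-N}$. If $y_n\to x$, then $P_l\to a$ in probability, and (14) tends to the ordinary chain rule. Hence for fixed $u$ these derivatives, evaluated at $y_n$, converge to those of $f\,\Gamma(u,f)$ at $x$.

Expand $F_n(x+hu,u)$ in its first argument to third order, with integral remainder. In the polynomial terms, the range of integration may be extended to $\mathbb R^d$ at a cost of $o(h^4)$. The odd terms then vanish by symmetry, while

$$\int F_n(y,u)\,du=f(y),\qquad\int uu^{\mathsf T}F_n(y,u)\,du=\kappa_2m_n(y)I,\qquad m_n(y)=f(y)E\{1/P(y)\}.$$

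By dominated convergence, the integrated remainder divided by $h^4$ tends to

$$\frac1{24}\int(u\cdot\nabla_y)^4\{f\,\Gamma(u,f)\}(x)\,du=B_1.$$

Thus

$$ES=f(x)+\tfrac12\kappa_2h^2\Delta m_n(x)+B_1h^4+o(h^4).\tag{15}$$

It remains to expand $m_n$. In the rest of this subsection, each error bound holds near $x$ together with its first two derivatives in $y$. Since $f$ is $C^4$,

$$f_b=f+\tfrac12\kappa_Wb^2\Delta f+o(b^2),\qquad q=f_b+w/\lambda+o(\lambda^{-1}).$$

Use the identity

$$\frac1P=\sum_{j=0}^4\frac{(q-P)^j}{q^{j+1}}+\frac{(q-P)^5}{q^5P}.$$

The $j$th moment of $\nu_y$ is $n^{-1}\lambda^{1-j}\int W(z)^jf(y+bz)\,dz$. Because $\lambda/n\to0$, the $j$th cumulant of $P$ is $\lambda^{1-j}\{f\int W^j+o(1)\}$ for $j\ge2$. So $\operatorname{var}P=\lambda^{-1}f\int W^2+o(\lambda^{-1})$, and the third and fourth central moments are $O(\lambda^{-2})$.

For the last term, apply (14) to $G(p)=(v-p)^5/p$, treating $v$ as a free parameter. At $v=q(y)$, each derivative of $EG\{P(y)\}$ of order at most two in $(y,v)$ is bounded by a sum of terms

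$$CE\{|q-P_l|^3(P_l+P_l^{-1})^3\},\qquad 0\le l\le2.$$

These are $O(\lambda^{-3/2})$ by (9), and the derivatives of $q$ are bounded. Therefore

$$m_n=\frac fq+\frac{f\operatorname{var}P}{q^3}+o(\lambda^{-1})=1-\frac{\kappa_Wb^2}{2}\frac{\Delta f}{f}-\frac{\omega}{\lambda f}+o(b^2+\lambda^{-1}).$$

Together with (15), this proves (4).

If $W$ is flat, then $\lambda P/w-1$ is binomial with parameters $n-1$ and $b^df_b/w$. So (12) gives exactly

$$m_n=(f/f_b)\{1-(1-b^df_b/w)^n\}.\tag{16}$$

The $n$th power and its first two derivatives are $O(\lambda^2e^{-c\lambda})$. This proves the last assertion of (i), with a smaller $c$.

5.3. *The distant observations, and proof of Theorem* 2.1(ii). For $r=|y-x|>\delta$, put $g_y(p)=h^{-d}\Gamma\{(y-x)/h,p\}$. By (8), for each $s\ge0$,

$$g_y(p)+|pg_y'(p)|\le Cr^{-d}\{h^2/(r^2p)\}^s.\tag{17}$$

Since $p_i\ge w/\lambda$, it follows that $T\le C(\lambda h^2)^N$ for every sample. Under (K′) we have $g_y(p)=0$ for $r^2p\ge h^2$, so $T=0$ when $\lambda h^2\le w\delta^2$.

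For $y$ in a cube $Q$ of Section 5.1, $\lambda P(y)\ge w_0(1+N_Q)$. By (12), $\int_Qf\,E(1/P)\le b^d/w_0$, which is a fixed multiple of the volume of $Q$. Taking $s=1$ in (17) and summing over cubes gives

$$\tau_n\le Ch^2\int_{r>\delta/2}r^{-d-2}\,dy=O(h^2).$$

This proves (ii).

Next take $s=0$ in (17). By (11), deleting $X_n$ changes $T$ by at most $C/n$. Hence (13) gives

$$\operatorname{var}T=O(n^{-1}).\tag{18}$$

We record three more bounds. By (9), there is a constant $A$ with $\Pr(q/A\le P\le Aq)\ge\frac12$. Since $K(0)>0$, there is a $c_0>0$, depending only on $K$, such that

$$Eg_y(P)\ge c_0h^{-d}q^{d/2}\qquad\text{if }r^2q\le c_0h^2.\tag{19}$$

In the other direction, (9) always gives

$$Eg_y(P)\le Ch^{-d}q^{d/2}.\tag{20}$$

Finally, under (K′), (9) and (17) give

$$Eg_y(P)\le Ce^{-c\lambda q}\quad\text{if }r^2q\ge2h^2,\qquad\quad g_y(P)=0\quad\text{if }wr^2\ge\lambda h^2.\tag{21}$$

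5.4. *Proof of Theorem* 2.1(iii). Let $\sigma=ha^{-1/2}$ and

$$\ell_n(y)=\chi(y)K_\sigma(y-x)+\tfrac12\int W_b(y-v)\chi(v)L_\sigma(v-x)\,dv.$$

We claim that

$$\operatorname{var}\Big\{S-n^{-1}\sum_i\ell_n(X_i)\Big\}=o\{(nh^d)^{-1}\}.\tag{22}$$

By the mean value theorem, $n(S-S')=H(X_n)$, where

$$H(y)=\chi(y)h^{-d}\Gamma\{(y-x)/h,P(y)\}+n^{-1}\sum_{i<n}W_b(y-X_i)\chi(X_i)h^{-d}\partial_p\Gamma(u_i,p_i^*)$$

and $p_i'\le p_i^*\le p_i'+w/\lambda$. Both $H$ and $\ell_n$ vanish outside $|y-x|\le2\delta$, and $f$ is bounded on that ball. By (13), it suffices to show that $\int E(H-\ell_n)^2\,dy=o(h^{-d})$.

The difference between the first terms of $H$ and $\ell_n$ contributes

$$h^{-d}\int_{|u|\le\delta/h}E[\Gamma\{u,P(x+hu)\}-\Gamma(u,a)]^2\,du.$$

This is $o(h^{-d})$ by (9), (10) and dominated convergence.

In the second term of $H$, replace $p_i^*$ by $a$, and put

$$e_i=\sup_{0\le t\le w/\lambda}|\partial_p\Gamma(u_i,p_i'+t)-\partial_p\Gamma(u_i,a)|.$$

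By the Cauchy–Schwarz inequality, the squared error of this replacement is at most

$$P(y)\,n^{-1}\sum_{i<n}W_b(y-X_i)\chi(X_i)h^{-2d}e_i^2.$$

We have $E\{P(y)^2\mid X_1\}\le C$ on the ball. Taking expectations and integrating over $y$ therefore gives at most

$$Ch^{-d}\int_{|u|\le\delta/h}\{E(e_1^4\mid u_1=u)\}^{1/2}\,du,$$

which is $o(h^{-d})$ for the same reasons.

After the replacement, the second term of $H$ is the sum of independent variables

$$(2an)^{-1}\sum_{i<n}W_b(y-X_i)\chi(X_i)L_\sigma(X_i-x).$$

Its integrated variance is at most $C\lambda^{-1}\|L_\sigma\|_2^2=o(h^{-d})$. Its mean differs from the second term of $\ell_n$ by

$$\tfrac12W_b*\big[\chi\,L_\sigma(\cdot-x)\{(1-n^{-1})f/a-1\}\big].$$

By Young's inequality and the continuity of $f$ at $x$, the squared $L^2$ norm of this function is $o(h^{-d})$. This proves (22).

Removing $\chi$ changes $\ell_n$ by $o(h^{-d/2})$ in $L^2$, and the integral of $\ell_n^2$ outside any fixed ball about $x$ is $o(h^{-d})$. Also $E\ell_n(X_1)=O(1)$. Hence

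$$n^{-1}\operatorname{var}\ell_n(X_1)=V_n+o\{(nh^d)^{-1}\}.$$

The integral in $V_n$ is bounded above uniformly in $\rho$. It is also bounded below. Indeed $\int K=1$ and $\int L=0$, so the Fourier transform of $K+\frac12W_\rho*L$ has modulus at least $\frac12$ on a neighborhood of the origin that does not depend on $\rho$.

The variance formula now follows from (18) and (22). Since $|\ell_n|\le Ch^{-d}$, Lindeberg's condition holds when $nh^d\to\infty$, and this gives the limit law.

5.5. *Proof of Theorem* 2.2. First, $q\asymp f+\lambda^{-1}$ uniformly. Under (5) this holds because $f_b\asymp f$. Under (6) we have $f_b\asymp f$ for $|y|\le(\log n)^{2/\alpha}$, and both functions are $o(\lambda^{-1})$ elsewhere.

On $\{r>\delta\}$ we have $r^2f\asymp\Phi(f)$, and as $v\to0$ we have $\Pr\{f(X_1)\le v\}\asymp\Psi(v)$. The functions $\Phi$ and $\Psi$, and a radius $R$, are as follows.

| | $\Phi(v)$ | $\Psi(v)$ | $R$ |
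|---|---|---|---|
| Case (5) | $v^{1-2/\alpha}$ | $v^{1-d/\alpha}$ | $h^{-2/(\alpha-2)}$ |
| Case (6) | $v\{\log(e+v^{-1})\}^{2/\alpha}$ | $v(\log v^{-1})^{d/\alpha-1}$ | $(\log h^{-1})^{1/\alpha}$ |

Both functions are regularly varying at zero with positive index. With $t=h^2/R^2$, we have $\Phi(t)\asymp h^2$ and $R^{-d}\Psi(t)\asymp\tau^*$. Fix $A$ so large that, for large $n$, $r^2q\ge2h^2$ on $\{r>\delta,\ f>At\}$.

In case (i), $\lambda t\ge n^{\epsilon/2}$ for large $n$, and $\tau^*\ge n^{-C}$. By (21), the set $\{f>At\}$ contributes $O(e^{-c\lambda t})=o(\tau^*)$ to $\tau_n$. By (20), its complement contributes at most

$$Ch^{-d}t^{d/2}\Psi(t)=CR^{-d}\Psi(t).$$

For the lower bound, choose $\eta$ small and then $\eta'/\eta$ small. For large $n$, the set $\{\eta't\le f\le\eta t\}$ has probability of order $\Psi(t)$, and on it $q\asymp f$ and $r^2q\le c_0h^2$. Now (19) gives $\tau_n\ge cR^{-d}\Psi(t)$.

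In case (ii), only points with $\delta^2<r^2<\lambda h^2/w$ contribute, by (21). Under (6) there are none for large $n$. Under (5) we have $t=h^\gamma=R^{-\alpha}$, and such points satisfy $r\le C(\lambda t)^{1/2}R$. At these points

$$f\ge c(\lambda t)^{-\alpha/2}t>At,\qquad\lambda f\ge cn^{\epsilon(\alpha/2-1)}.$$

The first part of (21) completes the proof.

5.6. *Proof of Theorem* 3.1. *Sufficiency.* In every listed case, $\lambda h^2=O(1)$ and $\lambda/\log n\to\infty$. Hence $b^d=O(h^{6+d})$, so $b=o(h)$, and $e^{-c\lambda}=o(h^4)$ for every $c>0$. The terms $B_3h^2/\lambda$ and $h^2\varepsilon_n$ in (4) are $O(h^4)$, and the variance has the required order.

It remains to bound $\tau_n$. In (a) it vanishes for large $n$. In (b), only a fixed bounded set contributes to it, and $q\ge c$ on that set. So $\tau_n=O(e^{-c\lambda})$ by (21).

*Necessity.* Suppose that $\hat f$ has the fast rate on the positive continuous densities. We test this at $x=0$, writing $\mathbf e=(1,0,\dots,0)$.

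*Step* 1. Take $f(y)=1+y_1^2$ near 0. Then $B_1=\kappa_4$, $B_2=\kappa_2\kappa_W$ and $B_3=\kappa_2\omega$. We claim that for large $n$

$$E\hat f(0)-f(0)\ge c(h^4+h^2b^2+\omega h^2/\lambda).\tag{23}$$

If $\omega>0$, this follows from (4) and $\tau_n\ge0$. If $W$ is flat, note that $f_b=f+\kappa_Wb^2$ near 0. Both factors in (16) are then functions of $y_1$ with a minimum at 0, where their values tend to 1. The first has second derivative asymptotic to $2\kappa_Wb^2$. Hence $\Delta m_n(0)\ge cb^2$, and (23) follows from (15).

The variance is of order $(nh^d)^{-1}$. Together with (23), the fast rate therefore forces

$$h\asymp n^{-1/(8+d)},\qquad b=O(h),\qquad\omega=O(\lambda h^2).\tag{24}$$

In particular, the bias must be $O(h^4)$ for each density in the class.

*Step* 2. Suppose that $\lambda h^2$ is unbounded. Choose $n_1<n_2<\cdots$ such that, at $n=n_j$, we have $\lambda h^2\ge j^3$ and $h=h(n_j)\le2^{-j}$. Take a positive continuous density which is constant near 0 and, for all large $j$, equals $h(n_j)^2/j^3$ on the unit ball about $3j\mathbf e$.

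At $n=n_j$, on the concentric ball of radius $\frac12$, we have $q\asymp h^2/j^3$ and $r^2q\le Ch^2/j$. By (19), $\tau_n\ge ch^2j^{-3-3d/2}$ for large $j$, which is not $O(h^4)$. Since $m_n$ is constant near 0, (15) shows that the bias is $\tau_n+o(h^4)$. This is a contradiction, so $\lambda h^2=O(1)$.

*Step* 3. Suppose that $W$ is flat and $\lambda\le A\log n$ along a subsequence. Then $\tau_n=0$ eventually along that subsequence. Take $f(y)=a+y_1$ near 0, so that $f_b=f$ there. By (16), for large $n$ in the subsequence,

$$|\Delta m_n(0)|=n(n-1)(b^d/w)^2(1-ab^d/w)^{n-2}\ge n^{-2aA/w}.$$

For small $a>0$ this is not $O(h^2)$, so by (15) the bias is not $O(h^4)$. Thus $\lambda/\log n\to\infty$. Steps 1–3 prove necessity in (b).

*Step* 4. Now assume the fast rate for all densities, and suppose that $\lambda h^2\ge\epsilon>0$ along a subsequence. Take $f$ positive and constant near 0, and equal to $(y_1-\eta)^2$ on the ball of radius $\eta/2$ about $\eta\mathbf e$. Consider the slab

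$$\{y:\ |y-\eta\mathbf e|\le\eta/4,\ \ h\le y_1-\eta\le2h\}.$$

Its volume is of order $h$. On it, $f\ge h^2$ and $\delta<r\le2\eta$. Since $b=O(h)$, we also have $h^2/2\le q\le C_1h^2$ there for large $n$ in the subsequence, with $C_1$ independent of $\eta$.

Choose $\eta$ so small that $4\eta^2C_1\le c_0$. Then (19) gives $\tau_n\ge ch^3$. As in Step 2 the bias is $\tau_n+o(h^4)$, which is a contradiction. Hence $\lambda h^2\to0$, and (24) gives $\omega=0$. With Step 3, this proves necessity in (a).

5.7. *Proof of Theorem* 3.2. In both parts, $b^d=o\{(nh^2)^{-1}\}=o(h^d)$, so (3) holds and $\rho\to0$. By Section 5.3, $T=o(h^4)$ uniformly over samples. For nonrandom $h$, part (a) is now a special case of Theorem 2.1.

For random $\hat h$, let $\hat f_s$ be the estimator with bandwidth $sh$, where $\frac12\le s\le2$, and put

$$Y_n(s)=(nh^d)^{1/2}\{\hat f_s(x)-E\hat f_s(x)\}.$$

The statistic $s\,\partial_s\hat f_s$ has the form (2) with $-L$ in place of $K$. The upper bound for the variance in Sections 5.3 and 5.4 uses only (8) for $j\le1$ and the continuity of $\partial_p\Gamma$, so it applies to this statistic. It holds along every sequence $s_n$, and hence $\sup_sE\{\partial_sY_n(s)\}^2=O(1)$. With probability tending to one,

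$$|Y_n(\hat h/h)-Y_n(1)|\le|\hat h/h-1|^{1/2}\Big\{\int_{1/2}^2(\partial_sY_n)^2\,ds\Big\}^{1/2}=o_p(1).$$

Similarly, the bias of $\hat f_s(x)$ is $B_1s^4h^4+o(h^4)$ uniformly in $s$. This proves (a).

For (b), choose one $\delta$ for all $x\in D$. The bounds leading to (15), and formula (16), give $ES-f(x)=O(h^4)$ uniformly on $D$.

Let $\bar S$ be $S$ with each $p_i$ replaced by the nearest point of $[a_1,a_2]$. Here $a_1=\frac14\min f$ and $a_2=4\max f$, the extrema being over the closed $3\delta$-neighborhood of $D$. By (9), $\Pr(S\ne\bar S)\le2ne^{-c\lambda}$. Both statistics are at most $n^C$, because $p_i\le nw/\lambda$. So this probability and $|ES-E\bar S|$ are smaller than any power of $n^{-1}$.

By (8), (11) and $b\le h$, deleting $X_j$ changes $\bar S$ by at most

$$\zeta_j=C(nh^d)^{-1}(1+|u_j|)^{-N}\,1\{|X_j-x|\le2\delta\}.$$

The $j$th martingale difference of $\bar S$ is therefore at most $\zeta_j+E\zeta_j$ in absolute value. Thus the differences, and the sum of their conditional variances, are both bounded by $v=C(nh^d)^{-1}$. Under these two conditions, the inequality of Freedman (1975) gives

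$$\Pr(|\bar S-E\bar S|>t)\le2\exp[-t^2/\{2v(1+t)\}].$$

Take $t=A\{\log n/(nh^d)\}^{1/2}$ with $A$ large. Since $|\nabla\hat f|\le n^C$, it suffices to consider a net in $D$ with polynomially many points. A union bound and the Borel–Cantelli lemma finish the proof.

5.8. *Proof of Theorem* 4.1. Define $S$ and $T$ as before, using (7). By (17), $T\le C$.

Except on an event of probability $O(e^{-cn})$, the interval $[x-\delta,x+\delta]$ contains at least $k$ observations. If it does and $r_i=|X_i-x|>\delta$, then $R_i\le2r_i$. Since $nh^2/k\to0$, it follows that

$$h_i^2\le4(nh^2/k)r_i<r_i^2$$

for large $n$, and so $T=0$. Hence $ET^2=O(e^{-cn})$.

For $|y-x|\le\delta$ and small $U>0$, let $\phi(y,U)$ be the average of $f$ over the interval centered at $y$ that has probability $U$. It solves

$$\phi=\tfrac12\int_{-1}^1f\{y+zU/(2\phi)\}\,dz.$$

By the implicit function theorem, $\phi$ extends to a $C^4$ function for $|U|\le U_0$. This extension is even in $U$, and $\phi(y,0)=f(y)$.

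Let $U_i$ be the probability of $[X_i-R_i,X_i+R_i]$. It is independent of $X_i$, and is distributed as the $k$th order statistic of $n-1$ uniform variables. For the observations entering $S$,

$$p_i=\psi(X_i,U_i)\quad\text{if }U_i\le U_0,\qquad\text{where }\psi(y,U)=k\phi(y,U)/(nU).$$

In any case $p_i\le C/U_i$ for these observations, so $ES^4\le n^C$.

Let $\bar U_i$ be the point of $[k/(2n),2k/n]$ nearest to $U_i$, and define $\bar S$ by using $\psi(X_i,\bar U_i)$ in place of $p_i$. Then $\Pr(S\ne\bar S)\le2ne^{-ck}$, so $E(S-\bar S)^2$ is smaller than any power of $n^{-1}$. The values $\psi(X_i,\bar U_i)$ are bounded away from 0 and $\infty$.

Conditionally on $\bar U_1$, apply the Taylor expansion that led to (15). This gives

$$E\bar S=f(x)+\tfrac12\kappa_2h^2E\big\{(n\bar U_1/k)\,\partial_y^2(f/\phi)(x,\bar U_1)\big\}+O(h^4).$$

The function $\partial_y^2(f/\phi)(x,U)$ is $C^2$ and even in $U$, and it vanishes at $U=0$. At $U=\bar U_1$ it is therefore $O(k^2/n^2)=O(h^2)$. Thus the bias is $O(h^4)$.

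For the variance we use (13). The term contributed to $\bar S$ by $X_n$ itself has second moment $O\{(n^2h)^{-1}\}$. For $i<n$, let $U_i^-\le U_i^+$ be the probabilities of the intervals centered at $X_i$ that reach its $(k-1)$th and $k$th neighbors among $X_1,\dots,X_{n-1}$.

Inserting $X_n$ alters the $i$th term of $\bar S$ only if $X_n$ falls inside the larger interval. This has conditional probability $U_i^+$, and it happens for at most $k$ observations on each side of $X_n$. Since $U_i^-\le U_i\le U_i^+$, and $|\partial_U\psi|\le Cn/k$ on $[k/(2n),2k/n]$, the alteration is at most

$$C(kh)^{-1}(U_i^+-U_i^-)\,1\{|X_i-x|\le Ch\}.$$

For uniform order statistics, $E\{U_i^+(U_i^+-U_i^-)^2\mid X_i\}\le Ck/n^3$. By the Cauchy–Schwarz inequality, the total alteration has second moment at most

$$2k\cdot n\cdot C(kh)^{-2}\cdot(k/n^3)\cdot h=O\{(n^2h)^{-1}\}.$$

Hence $\operatorname{var}\bar S=O\{(nh)^{-1}\}=O(n^{-8/9})$, which completes the proof.
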